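\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mtH}{{\mathcal{H}}}

\begin{document}

\title{A Short Proof that Two Likelihood Ratio Tests Suffice for Prospect Theory Based Binary Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this letter, a short and self-contained proof is given for the theorem of Gezici and Varshney that a behavioral decision-maker never needs more than a randomization of two likelihood ratio tests (LRTs) in binary hypothesis testing. A decision rule is compared with the LRT that has the same \emph{sum} of false alarm and detection probabilities. The theorem then follows from one quantile and one inequality, without convex analysis or exceptional cases, and the original randomization probabilities follow from the intermediate value theorem. In addition, the conditions for the optimality of a single LRT, previously established in four separate scenarios, are obtained as an immediate consequence. Two examples that can be checked by hand replace the numerical ones in the original argument.
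\end{abstract}

\section{Introduction}\label{sec:Intro}

In Bayesian binary hypothesis testing, the risk is an affine function of the false alarm and detection probabilities, and it is minimized by a likelihood ratio test (LRT). Human decision-makers, however, perceive probabilities and costs in a distorted manner, which is described by \emph{prospect theory} \cite{KT,TK}. The resulting \emph{behavioral risk} \cite{NBV} need not be affine, convex, or monotone in the two probabilities.

The optimal decision rules for this risk are characterized by Gezici and Varshney in \cite{GV}. It is first shown there that an LRT is optimal under a sign condition on the perceived costs, by running the Neyman-Pearson (NP) argument \cite{NP} in four scenarios, and a numerical example shows that the LRT can fail otherwise \cite[Prop.~1]{GV}. These arguments are then combined with the convexity of the achievable region to prove that a randomization of two LRTs is always optimal \cite[Prop.~2]{GV}. The existence of LRTs with a prescribed error probability is referred to the proof of the NP lemma. In related works, general criteria with $M$ hypotheses are treated via supporting hyperplanes and Carath\'eodory's theorem \cite{DOG}, and composite hypotheses are considered in \cite{SDG}. Recently, the NP lemma itself has been derived from a partial matching duality \cite{Tabri}. As in the classical proof \cite[Sec.~3.2]{LR}, the extreme false alarm levels are treated separately there.

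The aim of this letter is to prove both propositions of \cite{GV} with fewer ingredients and without invoking any of these results. Two changes are made. First, LRTs are indexed by the sum of their false alarm and detection probabilities. The underlying statistic is then bounded, no division by a threshold occurs, and no level is exceptional. Second, the randomization theorem is proved first, after which the four scenarios reduce to the fact that a monotone function on an interval is minimized at an endpoint.

The individual tools are not new. Comparing rules at a fixed overall probability of selecting $\mtH_1$, and indexing the receiver operating characteristic by that probability, appear in the work of Cl\'emen\c{c}on and Vayatis on ranking \cite[Secs.~2.1 and 3.1]{CV}. The pointwise inequality behind this comparison is that of Neyman and Pearson, also known as the bathtub principle \cite[Thm.~1.14]{LL}, and the symmetry between a rule and its complement is classical \cite[Sec.~3.2]{LR}. The contribution is the shorter route to the results of \cite{GV} that these tools provide.

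\section{Problem Formulation and Theoretical Results}\label{sec:Main}

Let observation $r\in\Gamma$ have distribution $P_j$ under hypothesis $\mtH_j$, which has prior probability $\pi_j$, for $j\in\{0,1\}$. Let $p_0$ and $p_1$ be the densities with respect to a common measure. The points at which both densities vanish are removed from $\Gamma$. A decision rule is a measurable function $\phi:\Gamma\to[0,1]$ that gives the probability of selecting $\mtH_1$. Its \emph{operating point} $(x,y)$ consists of the false alarm probability $x=\int\phi\,dP_0$ and the detection probability $y=\int\phi\,dP_1$.

For a weight function $w$ and perceived costs $v_{ij}=v(c_{ij})$ of selecting $\mtH_i$ under $\mtH_j$, the behavioral risk is \cite{NBV,GV}
\begin{align}
f(\phi)&=g(x)+h(y)\label{eq:f}\\
g(x)&=v_{00}\,w(\pi_0(1-x))+v_{10}\,w(\pi_0x)\label{eq:g}\\
h(y)&=v_{01}\,w(\pi_1(1-y))+v_{11}\,w(\pi_1y)\,.\label{eq:h}
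\end{align}
A rule is \emph{optimal} if it minimizes $f$. Two rules are \emph{equivalent} if they have the same operating point, in which case they have the same risk. A \emph{randomization} of $\phi_1$ and $\phi_2$ is a rule $\nu\phi_1+(1-\nu)\phi_2$ with $\nu\in[0,1]$. Its operating point is the same convex combination of those of $\phi_1$ and $\phi_2$.

Define $\mu=P_0+P_1$ and $s=p_1/(p_0+p_1)\in[0,1]$. Then, every rule satisfies
\begin{gather}\label{eq:sum}
x+y=\int\phi\,d\mu\,,\qquad y=\int\phi\,s\,d\mu\,.
\end{gather}
A \emph{direct LRT} is a rule of the form
\begin{gather}\label{eq:LRT}
\psi(r)=\begin{cases}
0\,,&\text{if } s(r)<t\\
\gamma\,,&\text{if } s(r)=t\\
1\,,&\text{if } s(r)>t
\end{cases}
\end{gather}
with $t,\gamma\in[0,1]$, and a \emph{reversed LRT} is the complement $1-\psi$ of a direct LRT. These are the two types of LRTs in \cite[Eqs.~(6) and (8)]{GV}, with the threshold $t/(1-t)$ applied to $p_1/p_0$. The value $t=1$ corresponds to the threshold $+\infty$, which must also be allowed in \cite{GV} (see Section~\ref{sec:Ex2}).

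The following proposition, applied to an optimal rule, is \cite[Prop.~2]{GV}. It requires no assumption on $w$ or $v$.

\textit{\textbf{Proposition 1:} Every decision rule $\phi$ is equivalent to a randomization of a direct LRT $\phi_1$ and a reversed LRT $\phi_2$.}

\textit{Moreover, if $\phi$ operates at $(x,y)$, then $\phi_1$ and $\phi_2$ can be chosen to operate at $(x,y_1)$ and $(x,y_2)$ with $y_2\leq y\leq y_1$. They are then employed with probabilities}
\begin{gather}\label{eq:nu}
\frac{y-y_2}{y_1-y_2}\qquad\textit{and}\qquad\frac{y_1-y}{y_1-y_2}\,,
\end{gather}
\textit{respectively. (If $y_1=y_2$, either one is employed alone.)}

\indent\indent\textit{Proof:} The function $t\mapsto\mu(s>t)$ is nonincreasing and right-continuous, and it equals $2$ for $t<0$ and $0$ at $t=1$. For $u\in[0,2]$, the smallest $t\in[0,1]$ with $\mu(s>t)\leq u$ therefore satisfies $\mu(s>t)\leq u\leq\mu(s\geq t)$. Hence, a suitable $\gamma$ in \eqref{eq:LRT} yields a direct LRT $\psi_u$ with $\int\psi_u\,d\mu=u$.

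Let $m=x+y$, and let $t$ be the threshold of $\psi_m$. By \eqref{eq:sum}, $\int(\psi_m-\phi)\,d\mu=0$, so that
\begin{gather}\label{eq:key}
\delta:=\int(\psi_m-\phi)\,s\,d\mu=\int(\psi_m-\phi)(s-t)\,d\mu\geq0\,.
\end{gather}
The inequality holds since $\psi_m=1\geq\phi$ where $s>t$, and $\psi_m=0\leq\phi$ where $s<t$. By \eqref{eq:sum} again, $\psi_m$ operates at $(x-\delta,y+\delta)$. Applying this result to $1-\phi$ and taking the complement gives a reversed LRT that operates at $(x+\delta',y-\delta')$ with $\delta'\geq0$. As $(x,y)$ lies on the segment between these two points, the first assertion is proved.

For the second assertion, let $(X(u),Y(u))$ be the operating point of $\psi_u$, so that $X(u)+Y(u)=u$. Of any two rules in the form of \eqref{eq:LRT}, one is everywhere at least as large as the other. Thus, $X$ and $Y$ move in the same direction, and
\begin{gather}\label{eq:Lip}
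|X(u)-X(u')|+|Y(u)-Y(u')|=|u-u'|\,.
\end{gather}
In particular, $X$ is continuous. Since $X(m)\leq x\leq1=X(2)$, there is a $u\geq m$ with $X(u)=x$, and then $Y(u)=u-x\geq y$. Take $\phi_1=\psi_u$. Applying this result to $1-\phi$ and taking the complement gives $\phi_2$. The probabilities in \eqref{eq:nu} average $y_1$ and $y_2$ to $y$.\hfill$\blacksquare$

The conditions for the optimality of a single LRT now follow without further integration. The next proposition contains \cite[Prop.~1]{GV}, where strict inequalities are assumed in Case~(a).

\textit{\textbf{Proposition 2:} Let $w$ be nondecreasing.}

\textit{Case~(a): If $v_{10}v_{00}\leq0$ or $v_{11}v_{01}\leq0$, then for every rule $\phi$ there is an LRT with risk at most $f(\phi)$. In particular, if the minimum risk is attained, it is attained by an LRT.}

\textit{Case~(b): Among the problems with $v_{10}v_{00}>0$ and $v_{11}v_{01}>0$, some have an optimal LRT, and others have an optimal rule but no optimal LRT.}

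\indent\indent\textit{Proof:} \underline{Case~(a):} If $v_{11}v_{01}\leq0$, the two terms in \eqref{eq:h} move in the same direction, so $h$ is monotone. With $y_2\leq y\leq y_1$ as in Proposition~1, it follows that
\begin{gather*}
\min_{i\in\{1,2\}}f(\phi_i)=g(x)+\min_{i\in\{1,2\}}h(y_i)\leq f(\phi)\,.
\end{gather*}
If $v_{10}v_{00}\leq0$, then $g$ is monotone, and the same argument applies with $p_0$ and $p_1$ interchanged. This exchanges $x$ and $y$ and replaces $s$ by $1-s$, which leaves the set of all LRTs unchanged.

\underline{Case~(b):} Both situations occur in Section~\ref{sec:Ex1}.\hfill$\blacksquare$

The following remarks relate these statements to those in \cite{GV}. They are not used in the proofs above.

\textit{\textbf{Remark 1:} In the second part of Proposition~1, both LRTs have finite thresholds if $0<x<1$. In addition, any direct LRT and any reversed LRT with finite thresholds and false alarm probability $x$ can serve as $\phi_1$ and $\phi_2$.}

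Indeed, $P_0(s=1)=0$, so $t=1$ forces $x\in\{0,1\}$. Next, let $\psi$ be a direct LRT with $t<1$ and false alarm probability $x$. Since $\psi$ and $\phi_1$ are ordered and have the same $P_0$-integral, they agree almost everywhere on $\{p_0>0\}$, while $\psi=1$ on $\{p_0=0\}$. Hence, the detection probability of $\psi$ is at least $y_1\geq y$. The reversed case follows by taking complements.

\textit{\textbf{Remark 2:} An optimal rule, whose existence is taken for granted in \cite{GV}, exists whenever $w$ is continuous.}

To see this, note that the proof of Proposition~1 makes every rule equivalent to some $\nu\psi_u+(1-\nu)(1-\psi_{u'})$. By \eqref{eq:Lip}, the risk of this rule is continuous in $(u,u',\nu)$ on the compact set $[0,2]^2\times[0,1]$. The usual appeal to the weak compactness of the set of decision rules \cite{LR} is thus unnecessary.

\textit{\textbf{Remark 3:} The explicit form \eqref{eq:nu}, even when asserted only for optimal rules, implies the optimality part of the NP lemma.}

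To justify Remark~3, let $(a,b)$ be any operating point. Take equal priors, $w(p)=p^2$, and $(v_{00},v_{10},v_{01},v_{11})=4(a,1-a,b,1-b)$. Then, $f$ equals $(x-a)^2+(y-b)^2$ plus a constant, so $(a,b)$ is the only optimal operating point. The theorem therefore gives $b\leq y_1$, which is the NP inequality at level $a$. Hence, every self-contained proof must contain a comparison of this kind. Here it is \eqref{eq:key}.

\section{Examples and Conclusions}\label{sec:Ex}

In this section, the two phenomena that are demonstrated numerically in \cite{GV} are obtained in closed form. Equal priors are used throughout.

\subsection{Example 1: A Fair Coin Beats Every LRT}\label{sec:Ex1}

Let $P_0\neq P_1$ be arbitrary, and let all $v_{ij}=1$. For $w(p)=p$, the risk is constant, so every LRT is optimal. For $w(p)=p^2$,
\begin{gather*}
f(\phi)=\tfrac14+\tfrac12\big(x-\tfrac12\big)^2+\tfrac12\big(y-\tfrac12\big)^2\,.
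\end{gather*}
The optimal rules are then exactly those that operate at $(\frac12,\frac12)$, such as $\phi\equiv\frac12$. If an LRT operated there, so would a direct LRT $\psi$ (by taking the complement if necessary), and \eqref{eq:sum} would give
\begin{gather*}
0=\int\big(\psi-\tfrac12\big)(s-t)\,d\mu=\tfrac12\int|s-t|\,d\mu\,.
\end{gather*}
Then, $s$ would be constant almost everywhere, which contradicts $P_0\neq P_1$. Hence, no LRT is optimal.

The same conclusion holds for every $w$ that is strictly convex on $[0,\frac12]$, since $g$ and $h$ are then strictly convex and symmetric about $\frac12$. This includes the weight function $w(p)=p^2/\sqrt{D}$ with $D=p^2+(1-p)^2$ from the Gaussian example of \cite{GV}, for which $w''(p)=(p^2-4p+2)/D^{5/2}$.

\subsection{Example 2: Noiseless Binary Channel}\label{sec:Ex2}

Let $\Gamma=\{0,1\}$ and $r=j$ under $\mtH_j$, so that $s(r)=r$ and $(x,y)=(\phi(0),\phi(1))$. Take $w(p)=p^2$ and $v_{11}=-1$, and let the other three perceived costs be $1$. Then, $g(x)=\frac18+\frac12(x-\frac12)^2$ and $h(y)=(1-2y)/4$. The unique optimal rule is $\phi(0)=\frac12$, $\phi(1)=1$, which is \eqref{eq:LRT} with $t=0$ and $\gamma=\frac12$. Therefore, an optimal LRT may have to randomize, as stated in \cite[Remark~2]{GV}.

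If instead $v_{00}=-1$ and the other three perceived costs are $1$, the unique optimal rule is $\phi(0)=0$, $\phi(1)=\frac12$. This is \eqref{eq:LRT} with $t=1$ and $\gamma=\frac12$, whereas every LRT with $t<1$ has $\phi(1)\in\{0,1\}$. Since $v_{10}v_{00}<0$, Case~(a) would be false, here and in \cite{GV}, if the infinite threshold were excluded.

In conclusion, the sufficiency of two LRTs rests on one quantile of a bounded statistic and the inequality in \eqref{eq:key}. The four sign scenarios, the geometry of the achievable region, the exceptional levels, and the numerical optimization are all avoided. For the explicit form \eqref{eq:nu} taken alone, the saving is small: the argument is about as long as a complete proof of the NP lemma, as Remark~3 leads one to expect.

\end{document}
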